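\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\Pbb}{\mathbb P}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Zbb}{\mathbb Z}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\tp}{^{\top}}
\newcommand{\MI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Universal strong consistency of windowed and maximum entropy $\text{M}^2$ spectral estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of an M$^2$ (multivariate and multidimensional) spectral density from one record on a cube of side $N$. We prove that the windowed periodogram converges almost surely in $L_1$ for every ergodic field with finite variance and no zero-entropy component. This class contains all square integrable stationary functions of an i.i.d.\ field. No Gaussianity, linearity, stability, decay rate or higher moment is required. Convergence holds simultaneously for all truncation points $n$ with $n\to\infty$ and $n/N\to0$, so $n$ may depend arbitrarily on the data. If the density is nonsingular almost everywhere, the same is true of the maximum entropy (autoregressive) and Capon estimators of order $n$. The two conditions on $n$ are necessary. Moreover, no estimator of any kind remains consistent if the entropy assumption is replaced by mixing of all orders.

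\medskip
\noindent\emph{Key words:} Consistency, Maximum entropy, Periodogram, Random fields, Spectral estimation
\end{abstract}

\section{Introduction}

Frequency-domain identification, network reconstruction and array processing all start from an estimated spectral density. The standard nonparametric estimates are computed from the sample covariances up to some lag $n$. The windowed periodogram tapers these covariances and takes their Fourier transform. Capon's method inverts their Toeplitz matrix \cite{Capon}. Maximum entropy methods look for the flattest spectrum compatible with them, and have been developed into a general theory for multivariate and multidimensional signals \cite{BGL,Georgiou,RKL,ZFKZ}. In every case the user needs to know for which signals, and for which $n$, the estimate converges to the true spectrum.

Falconi, Ferrante and Zorzi \cite{FFZ} addressed this question for M$^2$ fields observed on a cube of side $N$, with the aim of assuming little about the signal. They proved mean-square consistency of the periodogram truncated at $n=f(N)$ for Gaussian white noise passed through a BIBO stable filter, provided that $f(N)\to\infty$ and $f(N)^2/N\to0$. They also proposed an extension, in the $L_2$ norm, to all filters of finite energy. That extension needs a further hypothesis. The density $|1-e^{i\theta}|^{-2\alpha}$ with $1/4\le\alpha<1/2$ comes from a filter of finite energy, but it is not square integrable, so its $L_2$ distance from any polynomial is infinite. Finite variance only puts the density in $L_1$, and this is the norm in which a general theorem should be sought.

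In this paper we prove such a theorem, without any filter model. We call an ergodic field \emph{regular} if it is uncorrelated with every finite-valued stationary function of itself that has zero entropy rate. Our results hold in every dimension and for any number of components.
\begin{itemize}
\item For every regular field with finite variance, the windowed periodogram converges almost surely in $L_1$, simultaneously for all sequences $n\to\infty$ with $n/N\to0$. For a general ergodic field, the whole asymptotic error comes from the zero-entropy component (Theorem \ref{th:win}).
\item For regular fields whose density is nonsingular almost everywhere, the maximum entropy and Capon estimators converge in the same sense and in the same range of orders (Theorem \ref{th:me}).
\item This range of $n$ cannot be enlarged (Proposition \ref{pr:nec}). Without regularity every estimator fails on some binary field that is mixing of all orders (Theorem \ref{th:neg}).
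\end{itemize}

Earlier consistency theorems rely on quantitative control of the dependence. For windowed periodograms the range $n=o(N)$ is classical under summability of the covariances and fourth cumulants \cite{Parzen}. Liu and Wu \cite{LiuWu} obtained it for causal functions of i.i.d.\ sequences with summable dependence coefficients; see \cite{DPW} for fields. Their conclusions hold at each frequency, but their assumptions force a continuous density. For the autoregressive estimator, Berk \cite{Berk} required a linear process with a coercive spectrum and $n^3/N\to0$, and later work on linear processes reaches orders just below $\sqrt N$ \cite{ACH}. We know of no earlier consistency theorem for maximum entropy estimation of M$^2$ fields in the range $n=o(N)$. Among qualitative results, Peligrad and Wu \cite{PW} proved a central limit theorem for the Fourier transform under condition \eqref{eq:remote1} below, and Ornstein and Weiss \cite{OW} showed that finite-valued functions of i.i.d.\ sequences can be reconstructed from one trajectory. Our statement is a spectral counterpart of Devroye's universal $L_1$ theorem for kernel density estimates \cite{Devroye}.

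The proof has three parts. An entropy argument, in the spirit of \cite{RS,Conze,RW}, approximates a regular field by bounded martingale differences indexed by blocks. An exponential inequality of Hanson--Wright type \cite{HW} then controls $\exp(o(N^d))$ quadratic forms at once, which yields the mass of the periodogram on all cells of a fine frequency grid. The rest is deterministic. For maximum entropy we adapt an argument that is familiar, for exact covariances, from the theory of orthogonal polynomials \cite{MNT}. The negative result uses the device of making an ergodic process imitate a nonergodic mixture, as in \cite{AN,YZ}, and a complete metric of the kind introduced in \cite{Tikhonov}.

Section \ref{sec:1d} presents the result for time series, with applications to impulse response estimation and graphical models. Section \ref{sec:md} contains the general statements and all the proofs. Section \ref{sec:conc} draws the conclusions.

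\medskip
\noindent\emph{Notations:}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\preceq$ for the order of Hermitian matrices. An integral with no domain is over $\Tbb^d=[0,2\pi)^d$, with Lebesgue measure normalized to one, and $\|X\|_p:=(\int\|X\|^p)^{1/p}$. We set $V_N:=\{1,\dots,N\}^d$ and $\Lambda_n:=\{-n,\dots,n\}^d$. A polynomial of order $n$ is a trigonometric polynomial with frequencies in $\Lambda_n$. For a field $u$, its restriction to a set $S$ is $u_S$, and $|u|_N^2:=N^{-d}\sum_{t\in V_N}\|u(t)\|^2$. Entropy and mutual information, in natural units, are $H$ and $\MI$. The lexicographic order on $\Zbb^d$ is $\prec$. All $\sigma$-algebras are completed.

\section{Unidimensional case}\label{sec:1d}

Let $y=\{y(t),\,t\in\Zbb\}$ be a strictly stationary ergodic process in $\Rbb^m$ with zero mean and finite variance. We consider two classes of signals. The first consists of the outputs
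\begin{equation}\label{eq:iid1}
y(t)=\varphi\big(e(t+\cdot)\big)
\end{equation}
of an arbitrary measurable time-invariant system $\varphi$, possibly nonlinear and noncausal, driven by i.i.d.\ noise $e$. It contains all linear filters of finite energy, hence all Gaussian processes with a spectral density. The second consists of the processes that cannot be predicted from the remote past:
\begin{equation}\label{eq:remote1}
\E\big[y(0)\mid y(s),\ s\le -k\big]\to0\quad\text{in mean square as }k\to\infty .
\end{equation}
It contains all $\alpha$-mixing processes, whatever their mixing rate.

Let $\hat R_k:=N^{-1}\sum_{t=1}^{N-k}y(t+k)y(t)\tp$ and $\hat R_{-k}:=\hat R_k\tp$ for $k\ge0$. The windowed and the truncated periodograms are
\[
\hat\Phi_w(\theta):=\sum_{|k|\le n}w(k/n)\hat R_ke^{-ik\theta},\qquad
\hat\Phi_{\rm T}(\theta):=\sum_{|k|\le n}\hat R_ke^{-ik\theta}.
\]
A \emph{window} $w$ is the Fourier transform of a real, even, integrable function, with $w(0)=1$ and $w=0$ outside $[-1,1]$. The Bartlett, Parzen, Tukey--Hanning and trapezoidal windows are examples. We denote by $\hat\Phi_{\rm AR}$ the spectrum of the autoregression of order $n$ fitted by the Yule--Walker equations. We take $n=f(N)$, where
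\begin{equation}\label{eq:f}
\lim_{N\to\infty}f(N)=\infty,\qquad \lim_{N\to\infty}\frac{f(N)}{N}=0 .
\end{equation}

\begin{theorem}\label{th:1d}
Let $y$ satisfy \eqref{eq:iid1} or \eqref{eq:remote1}. Then $y$ has a spectral density $\Phi$. With probability one, the following statements hold for every $f$ satisfying \eqref{eq:f}:
\begin{enumerate}
\item[(i)] $\|\hat\Phi_w-\Phi\|_1\to0$ for every window $w$;
\item[(ii)] $\|\hat\Phi_{\rm T}-\Phi\|_p\to0$ for every $0<p<1$;
\item[(iii)] $\|\hat\Phi_{\rm AR}-\Phi\|_1\to0$, provided that $\det\Phi>0$ almost everywhere.
\end{enumerate}
\end{theorem}

The proof is given at the end of Subsection \ref{sec:me}.

\begin{remark}
The exceptional event does not depend on $f$. Thus $n$ may be selected from the same data by cross-validation, an information criterion or any other rule. Strong consistency follows as soon as the selected value is kept, for instance, between $\log\log N$ and $N/\log\log N$.
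\end{remark}

\subsection{Impulse response estimation}

Let $y=g*u+v$, where $g$ is a scalar BIBO stable impulse response with transfer function $G$. Assume that $(u,v)$ has the form \eqref{eq:iid1}, that $u$ and $v$ are uncorrelated at all lags, and that $\Phi_u>0$ almost everywhere. The input and the noise may have long memory and infinite fourth moments. By Theorem \ref{th:1d} applied to $(y,u)$, almost surely the smoothed transfer function estimate $\hat\Phi_{yu}/\hat\Phi_u$ converges to $G$ in measure. If its values are projected onto a disc known to contain those of $G$, it converges in $L_2$. By Parseval's identity, the corresponding impulse response converges to $g$ in $\ell_2$.

\subsection{Learning undirected graphical models}

Let $\det\Phi>0$ almost everywhere. The partial correlation graph joins $i$ and $j$ when
\[
\gamma_{ij}:=\int\frac{|(\Phi^{-1})_{ij}|}{\sqrt{(\Phi^{-1})_{ii}(\Phi^{-1})_{jj}}}
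\]
is positive. The integrand is a bounded continuous function of the positive definite matrix $\Phi(\theta)$. Hence the values computed from $\hat\Phi_{\rm AR}$ converge almost surely to $\gamma_{ij}$, for any order selection rule satisfying \eqref{eq:f}. Any fixed positive threshold below the smallest nonzero $\gamma_{ij}$ eventually gives the correct graph. The spectrum need not be bounded or coercive.

\section{Multidimensional random fields}\label{sec:md}

Let $y=\{y(t),\,t\in\Zbb^d\}$ be a strictly stationary ergodic field in $\Rbb^m$ with zero mean and finite variance, observed on $V_N$. A \emph{coding} of $y$ is a field $\zeta(t)=\varphi(y(t+\cdot))$, where $\varphi$ is measurable and takes finitely many values. Its entropy rate is $h(\zeta):=\lim N^{-d}H(\zeta_{V_N})$. Let $\Pi$ be the $\sigma$-algebra generated by the codings with $h(\zeta)=0$, known as the Pinsker algebra. Such codings are closed under shifts and under forming pairs. Therefore $\Pi$ is shift invariant, and the finite algebras $\sigma(\zeta(0))$ form a directed family that generates it. We split the field as
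\begin{equation}\label{eq:split}
y=x+z,\qquad z(t):=\E[y(t)\mid\Pi],
\end{equation}
and call $y$ \emph{regular} if $z=0$. Equivalently, $y$ is uncorrelated with all its codings of zero entropy.

We often tile $\Zbb^d$ by the blocks $V_r+rj$, $j\in\Zbb^d$, ordered lexicographically. The union of the blocks that precede $V_r$ is denoted by $V_r^-$.

\begin{proposition}\label{pr:reg}
The field $y$ is regular in each of the following cases:
\begin{enumerate}
\item[(a)] $y(t)=\varphi(e(t+\cdot))$, where $e$ is an i.i.d.\ field and $\varphi$ is measurable;
\item[(b)] $\E[y(0)\mid y(s),\ \min_js_j\le-k]\to0$ in mean square as $k\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $\zeta$ is a nonconstant coding, then $a:=\MI(\zeta(0);e_{\Lambda_k})>0$ for some $k$. The vectors $e_{t+\Lambda_k}$ with $t\in V_N\cap(2k+1)\Zbb^d$ are independent, so
\[
H(\zeta_{V_N})\ge\sum_t\MI(\zeta_{V_N};e_{t+\Lambda_k})\ge a\lfloor N/(2k+1)\rfloor^d .
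\]
Thus $h(\zeta)>0$, and $\Pi$ is trivial.

(b) Take a coding $\xi$ with $\E\|y(0)-\xi(0)\|^2\le\epsilon^2$. Let $D(t)$ be $\xi(t)$ minus its conditional mean given $\xi$ on the blocks that precede the block of $t$. Every $s\in V_r^-$ has a coordinate $s_j\le0$. By (b), we can therefore fix $r$ so that the average of $\E\|y(t)-D(t)\|^2$ over a block is at most $4\epsilon^2$.

Let $N$ be a multiple of $r$, and regard fields on $V_N$ as vectors. The blocks of $D$ are martingale differences, bounded in norm by some $\beta$. Hoeffding's lemma gives $\E e^{\lambda v\tp D}\le e^{\lambda^2\beta^2\|v\|^2/2}$ for deterministic $v$ and $\lambda>0$. Let $\zeta$ be a coding of zero entropy with values in the unit ball of $\Rbb^m$, and let $p$ be the probability mass function of $\zeta_{V_N}$. Then
\[
\E\big[p(\zeta)e^{\lambda\zeta\tp D}\big]\le\sum_vp(v)\,\E e^{\lambda v\tp D}\le e^{\lambda^2\beta^2N^d/2}.
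\]
By Jensen's inequality, $\lambda\E\,\zeta\tp D\le H(\zeta_{V_N})+\lambda^2\beta^2N^d/2$. Dividing by $\lambda N^d$ and letting $N\to\infty$, we get $\E\,\zeta(0)\tp y(0)\le2\epsilon+\lambda\beta^2/2$. Let $\lambda\to0$ and then $\epsilon\to0$. The same applies to $-\zeta$, so $\E\,\zeta(0)\tp y(0)=0$.
\end{proof}

\subsection{Windowed periodogram}

The periodogram of a field $u$ is
\[
P_N^u:=U_NU_N^*,\qquad U_N(\theta):=N^{-d/2}\sum_{t\in V_N}u(t)e^{-i\langle t,\theta\rangle}.
\]
It satisfies $\|P_N^u\|_1=\int\tr P_N^u=|u|_N^2$. We write $P_N:=P_N^y=\sum_k\hat R_ke^{-i\langle k,\theta\rangle}$, so that the $\hat R_k$ are the biased sample covariances.

A window is now a function $w(s)=\int_{\Rbb^d}K(\omega)e^{i\langle s,\omega\rangle}d\omega$, where $K$ is real, even and integrable, such that $w(0)=1$ and $w=0$ outside $[-1,1]^d$. The operator
\begin{equation}\label{eq:W}
(W_nX)(\theta):=\int_{\Rbb^d}K(\omega)X(\theta-\omega/n)\,d\omega
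\end{equation}
multiplies the coefficient of $X$ at lag $k$ by $w(k/n)$. The windowed periodogram is $W_nP_N$. For the Bartlett window $\prod_j(1-|s_j|)_+$ we write $F_n$ in place of $W_n$.

\begin{theorem}\label{th:win}
The field $x$ in \eqref{eq:split} has a spectral density $\Phi_x$. With probability one, for every window and every $n=f(N)$ satisfying \eqref{eq:f},
\[
\|W_nP_N-W_nP_N^z-\Phi_x\|_1\to0 .
\]
In particular, a regular field has a spectral density $\Phi$, and $\|W_nP_N-\Phi\|_1\to0$.
\end{theorem}

The existence of $\Phi_x$ is known \cite{RS,KL}, and it will also come out of the proof. We need two lemmas. The first says that, at most sites of a large block, the preceding blocks predict little more than $\Pi$ does.

\begin{lemma}\label{le:ent}
Let $\xi$ be a coding with values in $\Rbb^m$, and let $\mathcal P_r:=\Pi\vee\sigma(\xi_{V_r^-})$. Then
\[
\lim_{r\to\infty}\ r^{-d}\sum_{t\in V_r}\E\big\|\E[\xi(t)\mid\mathcal P_r]-\E[\xi(t)\mid\Pi]\big\|^2=0 .
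\]
\end{lemma}

\begin{proof}
For a coding $\eta$, let $h(\eta\mid\Pi):=\lim r^{-d}H(\eta_{V_r}\mid\Pi)$. By the chain rule and martingale convergence, the entropy rate of a stationary field equals the entropy of one site given its lexicographic past \cite{Conze}. This also holds conditionally on an invariant $\sigma$-algebra. Applied to the field of blocks, it gives $H(\eta_{V_r}\mid\eta_{V_r^-},\Pi)=r^dh(\eta\mid\Pi)$. Hence
\begin{equation}\label{eq:info}
\MI(\eta_{V_r};\eta_{V_r^-}\mid\Pi)=o(r^d).
\end{equation}

\emph{Step 1.} Let $\mathcal G_q:=\Pi\vee\sigma(\xi(qj),\ j\prec0)$. Along $q=1!,2!,\dots$ these $\sigma$-algebras decrease to some $\mathcal G\supseteq\Pi$. We show that $\mathcal G=\Pi$.

Let $\zeta$ be the coding for which $\zeta(0)$ is the indicator of a given event in $\mathcal G$. If $t\in V_q$ and $j\prec0$, then $t+qj\in V_q^-$. So $\zeta_{V_q}$ is $\mathcal P_q$-measurable, and \eqref{eq:info} for $\eta=(\xi,\zeta)$ gives
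\[
H(\zeta_{V_q}\mid\Pi)=\MI(\zeta_{V_q};\xi_{V_q^-}\mid\Pi)=o(q^d).
\]
Given $\epsilon>0$, we can thus choose $q$, and then a coding $\omega$ of zero entropy, such that $H(\zeta_{V_q}\mid\omega(0))<\epsilon q^d$. Tiling a large cube by translates of $V_q$ gives $h(\zeta)\le h(\omega)+\epsilon=\epsilon$. Hence $h(\zeta)=0$, which proves $\mathcal G=\Pi$. By reverse martingale convergence,
\[
a_q:=\E\big\|\E[\xi(0)\mid\mathcal G_q]-\E[\xi(0)\mid\Pi]\big\|^2\to0\quad\text{along }q=1!,2!,\dots
\]

\emph{Step 2.} Fix $q$ and split $V_r$ into its residue classes modulo $q$. For $t$ in a class $S$, let $\mathcal E_t:=\Pi\vee\sigma(\xi(s),\ s\in S,\ s\prec t)$. This $\sigma$-algebra is contained in the translate of $\mathcal G_q$ by $t$. Set $c:=\max\|\xi(0)\|$. Orthogonality of conditional expectations along $\Pi\subseteq\mathcal E_t\subseteq\mathcal E_t\vee\mathcal P_r$, followed by Pinsker's inequality, gives
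\begin{align*}
\E\big\|\E[\xi(t)\mid\mathcal P_r]-\E[\xi(t)\mid\Pi]\big\|^2
&\le a_q+\E\big\|\E[\xi(t)\mid\mathcal E_t\vee\mathcal P_r]-\E[\xi(t)\mid\mathcal E_t]\big\|^2\\
&\le a_q+2c^2\,\MI(\xi(t);\xi_{V_r^-}\mid\mathcal E_t).
\end{align*}
By the chain rule, the information terms for $t\in S$ add up to $\MI(\xi_S;\xi_{V_r^-}\mid\Pi)$. There are at most $q^d$ classes, so the average in the statement is at most
\[
a_q+2c^2q^dr^{-d}\,\MI(\xi_{V_r};\xi_{V_r^-}\mid\Pi).
\]
Let $r\to\infty$, using \eqref{eq:info}, and then let $q\to\infty$ along the factorials.
\end{proof}

The second lemma concerns quadratic forms. The usual way to turn such a form into a martingale is to take the triangular part of its matrix. This can increase the operator norm by a logarithmic factor, which would not give the full range \eqref{eq:f}. We use a Cholesky factor instead.

\begin{lemma}\label{le:quad}
Let $D=(D_1,\dots,D_l)$ be a vector whose blocks are martingale differences for a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_l$, with $\|D_i\|\le\beta$. Let $A$ be a deterministic symmetric matrix with zero diagonal blocks and $\|A\|_{\rm op}\le1$. Let $v$ be an $\mathcal F_0$-measurable vector. For $0<\tau\le1/2$ and $s>0$, the inequalities
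\[
|D\tp AD|\le2\tau\|D\|^2+s/\tau,\qquad 2|v\tp D|\le\tau\|v\|^2+s/\tau
\]
both hold with probability at least $1-4e^{-s/(2\beta^2)}$.
\end{lemma}

\begin{proof}
Let the vectors $u_i$ be predictable and put $\lambda=1/(2\beta^2)$. Hoeffding's lemma gives $\E[e^{-2\lambda u_i\tp D_i}\mid\mathcal F_{i-1}]\le e^{\lambda\|u_i\|^2}$. By iteration and Markov's inequality,
\begin{equation}\label{eq:super}
\sum_i\big(2u_i\tp D_i+\|u_i\|^2\big)\ge-s
\end{equation}
except with probability $e^{-\lambda s}$. The choices $u_i=\pm\tau v_i$ give the second inequality.

For the first, write $I+\tau A=L\tp L$ with $L$ block lower triangular. Let the subscript $>$ stand for the blocks after the $i$-th. Then $L_{ii}\tp L_{ii}$ is the Schur complement
\[
L_{ii}\tp L_{ii}=I-\tau^2A_{i>}(I+\tau A_{>>})^{-1}A_{>i},
\]
and so $(1-2\tau^2)I\preceq L_{ii}\tp L_{ii}\preceq I$. The vectors $b_i:=\sum_{j<i}L_{ij}D_j$ and $u_i:=L_{ii}\tp b_i$ are predictable, and $\|u_i\|\le\|b_i\|$. Therefore
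\[
\|D\|^2+\tau D\tp AD=\sum_i\|L_{ii}D_i+b_i\|^2\ge(1-2\tau^2)\|D\|^2+\sum_i\big(2u_i\tp D_i+\|u_i\|^2\big).
\]
On the event \eqref{eq:super} we obtain $D\tp AD\ge-2\tau\|D\|^2-s/\tau$. The same argument applies to $-A$.
\end{proof}

Divide $\Tbb^d$ into $M^d$ equal cubes $J$, called cells, and set
\[
[X]_M:=\sum_J\Big\|\int_JX\Big\| .
\]
We have $[X]_M\le\|X\|_1$, and $[X]_M\to\|X\|_1$ as $M\to\infty$ when $X$ is continuous. All our consistency results are deduced from the next statement.

\begin{proposition}\label{pr:key}
The field $x$ has a spectral density $\Phi_x$. With probability one, for every sequence of positive integers $M=M(N)$ with $M/N\to0$,
\[
[P_N-P_N^z-\Phi_x]_M\to0 .
\]
\end{proposition}

\begin{proof}
We may assume $\E\|y(0)\|^2\le1$. By the ergodic theorem for cubes, $|y|_N$, $|x|_N$ and $|z|_N$ converge almost surely to limits not exceeding one. Fix $0<\epsilon\le1/2$ and a coding $\xi$ with $\E\|y(0)-\xi(0)\|^2\le\epsilon^2$.

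\emph{Step 1: approximation.} For each offset $o\in V_r$, consider the tiling by the blocks $o+V_r+rj$. Let $\mathcal P^o_t$ be generated by $\Pi$ and by $\xi$ on the blocks that precede the block of $t$. Put $D^o(t):=\xi(t)-\E[\xi(t)\mid\mathcal P^o_t]$. Then
\[
x(t)-D^o(t)=\big(y(t)-\xi(t)-\E[y(t)-\xi(t)\mid\Pi]\big)+\big(\E[\xi(t)\mid\mathcal P^o_t]-\E[\xi(t)\mid\Pi]\big).
\]
Write $\av_o$ for the average over the $r^d$ offsets. The field $\av_o\|x(t)-D^o(t)\|^2$ is a stationary function of $y$. By Lemma \ref{le:ent}, its mean is at most $4\epsilon^2$ for all $r\ge r_0(\epsilon)$. Fix such an $r$. Almost surely,
\begin{equation}\label{eq:approx}
\limsup_N\av_o|x-D^o|_N^2\le4\epsilon^2,\qquad\limsup_N\av_o|D^o|_N^2\le4 .
\end{equation}

\emph{Step 2: quadratic forms.} Let $g$ be a Hermitian matrix function on $\Tbb^d$ with $\|g(\theta)\|_{\rm op}\le1$. Regard real fields on $V_N$ as vectors. Then
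\[
\int\tr(gP_N^u)=N^{-d}u\tp Au,\qquad A_{ts}:=\operatorname{Re}\int g(\theta)e^{i\langle t-s,\theta\rangle}.
\]
The matrix $A$ is symmetric, and $\|A\|_{\rm op}\le1$ by Parseval's identity. Obtain $A^o$ from $A$ by setting $A_{ts}$ to zero when $t$ and $s$ lie in the same block of the tiling with offset $o$. Then $\|A^o\|_{\rm op}\le2$. Define
\[
q^o(u):=N^{-d}\big(u\tp A^ou+2z\tp Au\big).
\]
Two sites $t$ and $s$ share a block for a fraction $\prod_j(1-|t_j-s_j|/r)_+$ of the offsets. Consequently
\begin{equation}\label{eq:identity}
\av_oq^o(x)=\int\tr\big(g\,(P_N-P_N^z-F_rP_N^x)\big).
\end{equation}
Moreover, for every $g$,
\begin{equation}\label{eq:lip}
|q^o(x)-q^o(D^o)|\le2|x-D^o|_N\big(|x|_N+|D^o|_N+|z|_N\big).
\end{equation}

List in lexicographic order the blocks that meet $V_N$. The restrictions of $D^o$ to their intersections with $V_N$ are martingale differences. They are bounded by a constant $\beta$ that depends only on $\xi$ and $r$, and $z$ is measurable with respect to the initial $\sigma$-algebra. Apply Lemma \ref{le:quad} to $A^o/2$ and $v=Az$, with $\tau=\epsilon$ and $s=\epsilon^2N^d$. We get
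\begin{equation}\label{eq:conc}
|q^o(D^o)|\le\epsilon\big(4|D^o|_N^2+|z|_N^2+3\big)
\end{equation}
except with probability $4\exp(-\epsilon^2N^d/(2\beta^2))$.

\emph{Step 3: union bound.} Let $\mathcal N$ be a finite $\epsilon$-net, for the operator norm, of the unit ball of Hermitian $m\times m$ matrices. Let $0<\kappa<1$. Consider the functions $g$ with values in $\mathcal N$ that are constant on the cells of some grid with $M\le\kappa N$. There are at most $N|\mathcal N|^{\kappa^dN^d}$ of them. Choose $\kappa$ so that $\kappa^d\log|\mathcal N|<\epsilon^2/(2\beta^2)$. By the Borel--Cantelli lemma, almost surely \eqref{eq:conc} holds for all large $N$, all offsets and all these $g$.

By \eqref{eq:approx}, \eqref{eq:lip}, \eqref{eq:conc} and the Cauchy--Schwarz inequality, the supremum of \eqref{eq:identity} over these $g$ has upper limit at most $16\epsilon+20\epsilon$. Passing from $\mathcal N$ to the whole unit ball adds at most $3\epsilon$. For Hermitian $X$, the supremum of $\int\tr(gX)$ over the cellwise constant $g$ with $\|g\|_{\rm op}\le1$ is at least $[X]_M$.

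Finally, by the ergodic theorem, $F_rP_N^x$ converges uniformly, almost surely, to the deterministic polynomial
\[
\Phi_r(\theta):=\sum_k\prod_j(1-|k_j|/r)_+\,\E[x(k)x(0)\tp]\,e^{-i\langle k,\theta\rangle}.
\]
We have shown that, for every $r\ge r_0(\epsilon)$, almost surely
\begin{equation}\label{eq:forty}
\limsup_N\,[P_N-P_N^z-\Phi_r]_M\le40\epsilon\quad\text{for every sequence }M=o(N).
\end{equation}

\emph{Step 4: conclusion.} Apply \eqref{eq:forty} to $r,r'\ge r_0(\epsilon)$ with $M=\lceil\sqrt N\rceil$. This gives $\|\Phi_r-\Phi_{r'}\|_1\le80\epsilon$. Hence $\Phi_r$ converges in $L_1$. The Fourier coefficients of its limit $\Phi_x$ are the covariances of $x$, and $\|\Phi_r-\Phi_x\|_1\le80\epsilon$ for $r\ge r_0(\epsilon)$. Thus \eqref{eq:forty} holds with $\Phi_x$ in place of $\Phi_r$ and $120\epsilon$ in place of $40\epsilon$. It remains to intersect these events over $\epsilon=1/2,1/3,\dots$
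\end{proof}

From now on we work on the event of probability one on which Proposition \ref{pr:key} holds and all the sample covariances of $y$ and $z$ converge. Given $n=f(N)$ satisfying \eqref{eq:f}, we set
\begin{equation}\label{eq:M}
M:=2\lceil\sqrt{nN}\rceil,\qquad\text{so that}\qquad n/M\to0,\quad M/N\to0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:win}]
Let $X:=P_N-P_N^z-\Phi_x$ and $c_K:=\int_{\Rbb^d}|K|$. If $g$ is Hermitian and $\|g(\theta)\|\le1$, then $W_ng$ is a polynomial of order $n$ bounded by $c_K$. By Bernstein's inequality it varies by at most $2\pi d\,c_Kn/M$ on each cell. Since $K$ is even,
\[
\|W_nX\|_1=\sup_g\int\tr\big((W_ng)X\big)\le c_K[X]_M+2\pi d\,c_K\frac nM\|X\|_1 .
\]
The right-hand side tends to zero, because $\|X\|_1$ is bounded. Also $W_n\Phi_x\to\Phi_x$ in $L_1$, by \eqref{eq:W} and the continuity of translations in $L_1$.
\end{proof}

\begin{remark}
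The fields $x$ and $z$ are uncorrelated at all lags. If $y$ has a spectral density, so does $z$, and Theorem \ref{th:win} shows that the estimator is consistent for $y$ if and only if it is consistent for $z$.
\end{remark}

\subsection{Maximum entropy and Capon estimators}\label{sec:me}

Let $\mathcal Q_n$ be the cone of $m\times m$ polynomials of order $n$ that are positive semidefinite on $\Tbb^d$. Fix a scalar prior $\psi$ that is continuous, even and positive. We define the maximum entropy estimator through the usual dual problem \cite{Georgiou,RKL}:
\begin{equation}\label{eq:dual}
\hat\Phi_{\rm ME}:=\psi\,\hat Q^{-1},\qquad
\hat Q:=\arg\min_{Q\in\mathcal Q_n}\Big\{\int\tr(QP_N)-\int\psi\log\det Q\Big\}.
\end{equation}
It depends only on $\hat R_k$ for $k\in\Lambda_n$. In several dimensions $\hat Q$ may lie on the boundary of the cone, and $\hat\Phi_{\rm ME}$ may then fail to match the covariances \cite{RKL}. Our proof allows for this.

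To define Capon's estimator, let $\hat T:=[\hat R_{t-s}]_{t,s\in V_{n+1}}$. Let $a(\theta)$ be the block column with entries $(n+1)^{-d/2}e^{i\langle t,\theta\rangle}I_m$, $t\in V_{n+1}$. Then
\[
\hat\Phi_{\rm C}:=(a^*\hat T^{-1}a)^{-1}.
\]

\begin{theorem}\label{th:me}
Let $y$ be regular, with $\det\Phi>0$ almost everywhere. With probability one, for every $n=f(N)$ satisfying \eqref{eq:f} and every prior $\psi$, both estimators are well defined for all large $N$, and
\[
\|\hat\Phi_{\rm ME}-\Phi\|_1\to0,\qquad\|\hat\Phi_{\rm C}-\Phi\|_1\to0 .
\]
\end{theorem}

We have no uniform bound on $\hat Q$, so Bernstein's inequality is no longer useful. It is replaced by a one-sided estimate that holds over the whole cone. For $\delta>0$ put $Q_\delta:=Q(I+\delta Q)^{-1}$. Then $0\preceq Q_\delta\preceq Q$ and $Q_\delta\preceq\delta^{-1}I$.

\begin{lemma}\label{le:low}
Let $y$ be regular. For every $\delta>0$,
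\[
\liminf_{N\to\infty}\ \inf_{Q\in\mathcal Q_n}\Big\{\int\tr(QP_N)-\int\tr(Q_\delta\Phi)\Big\}\ge0 .
\]
\end{lemma}

\begin{proof}
We use a theorem of Wongkew \cite{Wongkew}. For a nonzero real algebraic polynomial of degree at most $\ell$ on $\Rbb^d$, the points of a ball of radius $R$ within distance $\rho$ of its zero set have volume at most $C_d\sum_{j=1}^d(\ell\rho)^jR^{d-j}$.

Cover $\Tbb^d$ by $2^d$ cubes of side $\pi$. Since $M$ in \eqref{eq:M} is even, each cell lies in one of them. On the cube with centre $c$, use the bi-Lipschitz coordinates $u_j=\tan((\theta_j-c_j)/2)\in[-1,1]$. A trigonometric polynomial of order $mn$, multiplied by $\prod_j(1+u_j^2)^{mn}$, becomes an algebraic polynomial of degree at most $2dmn$. Hence, for $n\le M$, the cells containing a zero of a given nonzero real polynomial of order $mn$ have total measure at most $C_{d,m}\,n/M$.

The real and imaginary parts of the entries of $Q_\delta$ take values in $[-1/\delta,1/\delta]$. Each is a ratio of real polynomials of order $mn$, with positive denominator $\det(I+\delta Q)$. Fix $\eta>0$, and call a cell \emph{bad} if one of these $2m^2$ functions varies by more than $\eta$ on it. That function is then nonconstant and takes a value in $\eta\Zbb$ on the cell. So every bad cell contains a zero of one of at most $2m^2(1+2/(\delta\eta))$ nonzero real polynomials of order $mn$. The union $\mathcal B$ of the bad cells therefore has measure at most $Cn/M$, where $C$ does not depend on $Q$ or $N$.

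On each remaining cell, $Q_\delta$ is within $2m\eta$ of one of its values, and this value has norm at most $\sqrt m/\delta$. Since $P_N\succeq0$,
\begin{align*}
\int\tr(QP_N)&\ge\int_{\Tbb^d\setminus\mathcal B}\tr(Q_\delta P_N)\\
&\ge\int\tr(Q_\delta\Phi)-\frac1\delta\int_{\mathcal B}\tr\Phi-\frac{\sqrt m}{\delta}[P_N-\Phi]_M-2m\eta\|P_N-\Phi\|_1 .
\end{align*}
The second term tends to zero uniformly in $Q$, because $\Phi$ is integrable. The third tends to zero by Proposition \ref{pr:key}. Finally, $\|P_N-\Phi\|_1$ is bounded and $\eta$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:me}]
\emph{Step 1: existence.} A nonzero $Q\in\mathcal Q_n$ is nonzero almost everywhere. As $s\to\infty$, the matrix $sQ(I+sQ)^{-1}$ increases to the projection onto the range of $Q$. Apply Lemma \ref{le:low} with $\delta=1$ to the polynomials $sQ$. Since $\int\lambda_{\min}(\Phi)>0$, for all large $N$ we obtain
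\begin{equation}\label{eq:pos}
\int\tr(QP_N)>0\quad\text{for every nonzero }Q\in\mathcal Q_n .
\end{equation}
The objective in \eqref{eq:dual} then tends to infinity with the norm of $Q$. It is lower semicontinuous by Fatou's lemma, finite at $Q=I$, and strictly convex where finite. So it has a unique minimizer, which is nonsingular almost everywhere. Moreover $\hat T=(n+1)^d\int aP_Na^*$, so \eqref{eq:pos} with $Q=a^*vv^*a$, $v\ne0$, shows that $\hat T$ is positive definite.

\emph{Step 2: two common properties.} Let $X$ be either estimator, with $\psi=1$ in Capon's case. Then $X=\psi Q^{-1}$ with $Q\in\mathcal Q_n$. We claim that
\begin{equation}\label{eq:two}
\int\tr(QP_N)=m\int\psi,\qquad\limsup_N\int\tr(ZX)\le\int\tr(Z\Phi)
\end{equation}
for every continuous function $Z\succeq0$.

For maximum entropy, the equality follows by minimizing along the ray through $Q$. Comparing $Q$ with $Q+sZ$, letting $s\downarrow0$ and using Fatou's lemma gives
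\begin{equation}\label{eq:kkt}
\int\tr(ZX)\le\int\tr(ZP_N)\qquad\text{for all }Z\in\mathcal Q_n .
\end{equation}
Since $n\to\infty$, this proves the inequality in \eqref{eq:two} for each fixed polynomial $Z\succeq0$. In particular $\int\tr X$ is bounded. The case of continuous $Z$ follows by uniform approximation with Fej\'er means.

For Capon's estimator, $\int\tr(QP_N)=\tr(\hat T^{-1}\int aP_Na^*)=m$. Since $a^*a=I$, we also have
\begin{equation}\label{eq:capon}
X\preceq a^*\hat Ta=F_{n+1}P_N,
\end{equation}
and the inequality in \eqref{eq:two} follows from Theorem \ref{th:win}.

\emph{Step 3: convergence in measure.} Fix $\delta>0$ and a continuous Hermitian function $B$. Put
\[
Y:=X+\delta\psi I,\qquad\Gamma:=Y^{-1/2}\Phi^{1/2}-Y^{1/2}B .
\]
Since $\psi Y^{-1}=Q_\delta$, we have
\[
\psi\|\Gamma\|^2=\tr(Q_\delta\Phi)-2\psi\tr(B\Phi^{1/2})+\tr(\psi B^2X)+\delta\psi^2\|B\|^2 .
\]
Integrate. Bound the first term by Lemma \ref{le:low} and the equality in \eqref{eq:two}, and the third by the inequality in \eqref{eq:two}. This yields
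\begin{equation}\label{eq:gamma}
\limsup_N\int\psi\|\Gamma\|^2\le\int\psi\|I-B\Phi^{1/2}\|^2+\delta\int\psi^2\|B\|^2 .
\end{equation}

Because $\Phi$ is nonsingular almost everywhere, $\|I-B\Phi^{1/2}\|_2$ can be made arbitrarily small. Indeed, take first the bounded function $(\Phi+\eta I)^{-1/2}$ with small $\eta$, and then one of its Fej\'er means. Dominated convergence justifies both approximations. Choosing $\delta$ after $B$ makes the right-hand side of \eqref{eq:gamma} arbitrarily small as well.

Now $Y-\Phi=Y(I-B\Phi^{1/2})-Y^{1/2}\Gamma\Phi^{1/2}$. By H\"older's inequality,
\[
\int\|Y-\Phi\|^{2/3}\le\big(\|Y\|_1\,\|I-B\Phi^{1/2}\|_2\big)^{2/3}+\big(\|Y^{1/2}\|_2\,\|\Gamma\|_2\,\|\Phi^{1/2}\|_2\big)^{2/3}.
\]
Here $\|Y\|_1\le\|Y^{1/2}\|_2^2=\int\tr Y$ is bounded uniformly in large $N$ and $\delta\le1$. Since $\min\psi>0$ and $Y-X=\delta\psi I$, we conclude that $\int\|X-\Phi\|^{2/3}\to0$. Thus $X\to\Phi$ in measure.

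\emph{Step 4: convergence in $L_1$.} By \eqref{eq:two} with $Z=I$ and Scheff\'e's lemma, $\tr X\to\tr\Phi$ in $L_1$. Since $\|X\|\le\tr X$, the estimates are uniformly integrable. Hence $X\to\Phi$ in $L_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1d}]
The process is regular by Proposition \ref{pr:reg}, so (i) follows from Theorem \ref{th:win}.

For (ii), let $S_n$ be the Fourier partial sum operator. For $0<p<1$ and $X\in L_1(\Tbb)$, Kolmogorov's theorem gives $\|S_nX\|_p\le C_p\|X\|_1$ and $\|S_nX-X\|_p\to0$ \cite[Ch.~VII]{Zygmund}. Let $w$ be the trapezoidal window equal to one on $[-1/2,1/2]$. Then $\hat\Phi_{\rm T}=S_nW_{2n}P_N$, and
\[
\|\hat\Phi_{\rm T}-\Phi\|_p^p\le C_p^p\|W_{2n}P_N-\Phi\|_1^p+\|S_n\Phi-\Phi\|_p^p\to0 .
\]

For (iii), recall that when $\hat T$ is positive definite, the Yule--Walker spectrum matches $\hat R_k$ for $|k|\le n$ and is the inverse of a positive definite polynomial of order $n$. This polynomial is a stationary point of the convex problem \eqref{eq:dual} with $\psi=1$. Hence $\hat\Phi_{\rm AR}=\hat\Phi_{\rm ME}$, and Theorem \ref{th:me} applies.
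\end{proof}

\begin{remark}
We make no claim for the rectangular window when $d\ge2$. Square partial sums of an integrable function may then diverge in measure \cite{Konyagin}, so plain truncation can fail even with exact covariances.
\end{remark}

\subsection{Sharpness of the assumptions}

We first consider the truncation point.

\begin{proposition}\label{pr:nec}
Let $m=1$ and let $n=f(N)$ be deterministic. Suppose that one of the estimators $W_nP_N$, $\hat\Phi_{\rm ME}$, $\hat\Phi_{\rm C}$ converges in $L_1$, in probability, to $\Phi$ for every Gaussian field with a positive density $\Phi$. Then $f$ satisfies \eqref{eq:f}.
\end{proposition}

\begin{proof}
Polynomials of a fixed order form a finite-dimensional space, which is closed under convergence in measure. If $n$ is bounded along a subsequence, none of the estimators can therefore converge to a positive density with a jump.

Suppose next that $n\ge cN$ along a subsequence, with $c>0$, and let $y$ be Gaussian white noise of unit variance. By Parseval's identity,
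\[
\E\|W_nP_N-1\|_2^2\ge N^{-2d}\sum_{k\ne0}w(k/n)^2\prod_j(N-|k_j|)_+ .
\]
This is bounded away from zero along the subsequence, because $w$ is continuous and $w(0)=1$. The moments $\E P_N(\theta)^4$ are bounded uniformly in $N$ and $\theta$. By \eqref{eq:W}, so is $\E\|W_nP_N-1\|_4^4$. H\"older's inequality now bounds $\E\|W_nP_N-1\|_1$ away from zero. These errors are uniformly integrable, so they do not tend to zero in probability.

Finally, let $X$ be one of the other two estimators, and suppose that $\|X-1\|_1\to0$ in probability. For maximum entropy, \eqref{eq:kkt} with translates of the Fej\'er kernel gives $F_nX\le F_nP_N$. For Capon's estimator, \eqref{eq:capon} gives $X\le F_{n+1}P_N$. In both cases the difference between the two sides has integral $\hat R_0-\int X\to0$. The Bartlett estimator would then be consistent, which we have just excluded.
\end{proof}

We now turn to regularity. A field is \emph{$\ell$-dependent} if its restrictions to any two sets at distance greater than $\ell$, in the maximum norm, are independent. It is \emph{finitely dependent} if this holds for some $\ell$. A binary field is \emph{mixing of all orders} if, for any finite sets $S_1,\dots,S_p$, the joint law of its restrictions to the sets $S_i+t_i$ tends to the product of their laws as $\min_{i\ne j}\|t_i-t_j\|\to\infty$. Finite dependence implies mixing of all orders, which implies ergodicity. We measure errors by $\varrho(X):=\int\min(1,|X|)$, which metrizes convergence in measure.

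\begin{theorem}\label{th:neg}
Let $\tilde\Phi_N$ be any estimator based on $y_{V_N}$. Suppose that $\varrho(\tilde\Phi_N-\Phi)\to0$ in probability for every finitely dependent, zero-mean, stationary field with values $\pm1$. Then there is a zero-mean stationary field with values $\pm1$, mixing of all orders and with $\Phi\equiv1$, for which
\[
\limsup_{N\to\infty}\ \Pbb\big(\varrho(\tilde\Phi_N-1)>1/2\big)=1 .
\]
\end{theorem}

\begin{proof}
Consider the laws of stationary fields with values $\pm1$ that are invariant under $y\mapsto-y$. For a finite set $S$, let $\Delta_S(\mu,\nu)$ be the total variation distance between the marginals of $\mu$ and $\nu$ on $S$. The metric
\[
\sum_{k\ge1}2^{-k}\sup_{|S|\le k}\Delta_S(\mu,\nu)
\]
is complete. Let $\mathcal X$ be the closure of the set of finitely dependent white laws. Convergence in this metric is uniform in the positions of the sites. Hence every law in $\mathcal X$ is white and mixing of all orders.

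Let $E_N:=\{\varrho(\tilde\Phi_N-1)>1/2\}$. The sets
\[
\mathcal U_j:=\{\mu\in\mathcal X:\ \mu(E_N)>1-1/j\ \text{ for some }N\ge j\}
\]
are open in $\mathcal X$. By Baire's theorem it suffices to prove that each is dense. Fix an $\ell$-dependent white law $\mu$ and integers $j,k$. We construct a law in $\mathcal U_j$ whose marginals on all sets of at most $k$ sites are as close as we wish to those of $\mu$.

\emph{Step 1: echoes.} Let $L\ge1$, $\sigma=\pm1$ and $e_1=(1,0,\dots,0)$. Cut $\Zbb^d$ along the first coordinate into slabs of width $L$, alternately called even and odd, with a uniformly random offset modulo $2L$. Independently draw $y$ with law $\mu$. Keep $y(t)$ on the even slabs, and replace it by $\sigma y(t-Le_1)$ on the odd slabs. The resulting law $\mu^{L,\sigma}$ is stationary and sign invariant. Its only nonzero covariances are $1$ at lag $0$ and $\sigma/2$ at lags $\pm Le_1$.

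Let $|S|\le k$. For all but at most $k^2(2\ell+1)$ values of $L$, no $s,s'\in S$ satisfy $|s_1-s_1'-L|\le\ell$. Take such an $L$. With probability at least $1-k^2\ell/L$, no two points of $S$ with $|s_1-s'_1|\le\ell$ lie in different slabs. For those offsets, the even and odd parts of $S$ carry independent values both before and after the replacement, and the law of each part is unchanged. Let $\av$ denote the average over $\sigma=\pm1$ and $L_0<L\le2L_0$. We obtain
\begin{equation}\label{eq:echo}
\av\Delta_S(\mu^{L,\sigma},\mu)\le k^2(3\ell+1)/L_0 .
\end{equation}

\emph{Step 2: gluing.} Given a law $\nu$, attach independently to each $u\in\Zbb^d$ a field $y^u$ with law $\nu$ and a priority uniformly distributed on $[0,1]$. Let $u(t)$ be the site of highest priority in $t+\Lambda_R$. Denote by $G_R\nu$ the law of the field $t\mapsto y^{u(t)}(t)$.

This law is stationary, sign invariant and $2R$-dependent. Its covariance at lag $s$ is that of $\nu$ multiplied by
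\[
p_R(s):=\Pbb\big(u(0)=u(s)\big)=\frac{|\Lambda_R\cap(s+\Lambda_R)|}{|\Lambda_R\cup(s+\Lambda_R)|}.
\]
Since $p_R(s)\to1$ as $R\to\infty$, we have $\Delta_S(G_R\nu,\nu)\to0$ for each fixed $S$. Also $\eta_R:=\max_{s\in\Lambda_\ell}(1-p_R(s))\to0$.

Given the priorities, $S$ splits into classes $S_i$ on which $u(t)$ is constant, and the glued field has law $\prod_i\nu_{S_i}$ on $S$. This law is within $k\Delta_S(\nu,\mu)$ of $\prod_i\mu_{S_i}$. The latter equals $\mu_S$ unless two points at distance at most $\ell$ lie in different classes. Hence, for $|S|\le k$,
\begin{equation}\label{eq:glue}
\Delta_S(G_R\nu,\mu)\le k\Delta_S(\nu,\mu)+k^2\eta_R .
\end{equation}

\emph{Step 3: conclusion.} The law $G_R\mu^{L,\sigma}$ is finitely dependent and has spectral density $1+\sigma p_R(Le_1)\cos(L\theta_1)$. Its $\varrho$-distance from $1$ is $2p_R(Le_1)/\pi$. Given $L_0$, this exceeds $1/2$ for all $L\le2L_0$ once $R$ is large. By the assumption on the estimator, the finite mixture $\nu:=\av G_R\mu^{L,\sigma}$ satisfies $\nu(E_N)\to1$. On the other hand $\nu$ is white, because the two signs cancel.

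Choose $N\ge j$ with $\nu(E_N)>1-1/j$. For all large $R'$, the finitely dependent white law $G_{R'}\nu$ satisfies the same inequality, so it belongs to $\mathcal U_j$. Two applications of \eqref{eq:glue}, the convexity of total variation and \eqref{eq:echo} give
\[
\sup_{|S|\le k}\Delta_S(G_{R'}\nu,\mu)\le k^4(3\ell+1)/L_0+k^3\eta_R+k^2\eta_{R'} .
\]
This is arbitrarily small if $L_0$, $R$ and $R'$ are chosen large, in that order.
\end{proof}

\section{Conclusions}\label{sec:conc}

We have shown that strong $L_1$ consistency of M$^2$ spectral estimation needs no quantitative assumption beyond finite variance. For an ergodic field without a zero-entropy component, the windowed periodogram converges for every truncation point, fixed or data-driven, that tends to infinity more slowly than the side of the observation cube. If the density is nonsingular almost everywhere, the maximum entropy and Capon estimators converge in the same range, and this range is exact for all three methods. Ergodicity, even strengthened to mixing of all orders, cannot replace the entropy assumption, whichever estimator is used. The results give no rate of convergence and no guarantee at a prescribed frequency; for those one must return to conditions such as the ones in \cite{FFZ,LiuWu}.

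\begin{thebibliography}{99}\small

\bibitem{AN} T.~M. Adams and A.~B. Nobel. On density estimation from ergodic processes. \emph{Ann. Probab.}, 26:794--804, 1998.

\bibitem{ACH} H.-Z. An, Z.-G. Chen and E.~J. Hannan. Autocorrelation, autoregression and autoregressive approximation. \emph{Ann. Statist.}, 10:926--936, 1982.

\bibitem{Berk} K.~N. Berk. Consistent autoregressive spectral estimates. \emph{Ann. Statist.}, 2:489--502, 1974.

\bibitem{BGL} C.~I. Byrnes, T.~T. Georgiou and A. Lindquist. A new approach to spectral estimation: a tunable high-resolution spectral estimator. \emph{IEEE Trans. Signal Process.}, 48:3189--3205, 2000.

\bibitem{Capon} J. Capon. High-resolution frequency-wavenumber spectrum analysis. \emph{Proc. IEEE}, 57:1408--1418, 1969.

\bibitem{Conze} J.-P. Conze. Entropie d'un groupe ab\'elien de transformations. \emph{Z. Wahrsch. Verw. Gebiete}, 25:11--30, 1972.

\bibitem{DPW} S. Deb, M. Pourahmadi and W.~B. Wu. An asymptotic theory for spectral analysis of random fields. \emph{Electron. J. Stat.}, 11:4297--4322, 2017.

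\bibitem{Devroye} L. Devroye. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. \emph{Ann. Statist.}, 11:896--904, 1983.

\bibitem{FFZ} L. Falconi, A. Ferrante and M. Zorzi. Mean-square consistency of the $f$-truncated M$^2$-periodogram. arXiv:2208.11980, 2022.

\bibitem{Georgiou} T.~T. Georgiou. Relative entropy and the multivariable multidimensional moment problem. \emph{IEEE Trans. Inform. Theory}, 52:1052--1066, 2006.

\bibitem{HW} D.~L. Hanson and F.~T. Wright. A bound on tail probabilities for quadratic forms in independent random variables. \emph{Ann. Math. Statist.}, 42:1079--1083, 1971.

\bibitem{KL} B. Kami\'nski and P. Liardet. Spectrum of multidimensional dynamical systems with positive entropy. \emph{Studia Math.}, 108:77--85, 1994.

\bibitem{Konyagin} S.~V. Konyagin. Divergence with respect to measure of multiple Fourier series. \emph{Math. Notes}, 44:589--592, 1988.

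\bibitem{LiuWu} W. Liu and W.~B. Wu. Asymptotics of spectral density estimates. \emph{Econometric Theory}, 26:1218--1245, 2010.

\bibitem{MNT} A. M\'at\'e, P. Nevai and V. Totik. Strong and weak convergence of orthogonal polynomials. \emph{Amer. J. Math.}, 109:239--281, 1987.

\bibitem{OW} D.~S. Ornstein and B. Weiss. How sampling reveals a process. \emph{Ann. Probab.}, 18:905--930, 1990.

\bibitem{Parzen} E. Parzen. On consistent estimates of the spectrum of a stationary time series. \emph{Ann. Math. Statist.}, 28:329--348, 1957.

\bibitem{PW} M. Peligrad and W.~B. Wu. Central limit theorem for Fourier transforms of stationary processes. \emph{Ann. Probab.}, 38:2009--2022, 2010.

\bibitem{RKL} A. Ringh, J. Karlsson and A. Lindquist. Multidimensional rational covariance extension with applications to spectral estimation and image compression. \emph{SIAM J. Control Optim.}, 54:1950--1982, 2016.

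\bibitem{RS} V.~A. Rokhlin and Ya.~G. Sinai. Construction and properties of invariant measurable partitions. \emph{Dokl. Akad. Nauk SSSR}, 141:1038--1041, 1961.

\bibitem{RW} D.~J. Rudolph and B. Weiss. Entropy and mixing for amenable group actions. \emph{Ann. of Math.}, 151:1119--1150, 2000.

\bibitem{Tikhonov} S.~V. Tikhonov. A complete metric in the set of mixing transformations. \emph{Sb. Math.}, 198:575--596, 2007.

\bibitem{Wongkew} R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. \emph{Pacific J. Math.}, 159:177--184, 1993.

\bibitem{YZ} S. Yao and Y. Zhou. A spectral boundary for independence learnability. arXiv:2610.38999, 2026.

\bibitem{ZFKZ} B. Zhu, A. Ferrante, J. Karlsson and M. Zorzi. M$^2$-spectral estimation: a relative entropy approach. \emph{Automatica}, 125:109404, 2021.

\bibitem{Zygmund} A. Zygmund. \emph{Trigonometric Series}, Vol.~I, 2nd edition. Cambridge University Press, 1959.

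\end{thebibliography}

\end{document}
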